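# Averaging Bayesian Networks: The Number of Networks and the Accuracy of Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian prediction calls for an average over all network structures, but in practice only a few networks are kept. We determine the worst-case cost of this restriction. A learner sees $m$ independent cases from an arbitrary distribution on $n$ variables, and returns a weighted average of at most $l$ networks in which each node has at most $k$ parents. Its *excess* is its expected cross entropy minus that of the best single network of this kind. First, for fixed $k\ge1$ and a fixed number $r\ge3$ of states per variable, we show that the minimax excess is

$$\frac nm\sqrt{1+\min\{m,\ n/\log l\}}$$

up to logarithmic factors in $n$ and $m$. Thus a second network improves the rate from $1/\sqrt m$ to $1/m$, whereas the rate $n/m$ requires exponentially many networks. Second, we show in a three-variable domain that the exact Bayesian average has worst-case excess at least of order $1/\sqrt m$ for infinitely many $m$. Finally, although our general procedure is not efficient, we give polynomial algorithms for two special cases. For $k=1$, two randomly drawn trees attain the rate $n^{3/2}/m$. For a given variable ordering, one network with $2k$ parents per node attains the rate $n/m$ against networks with $k$ parents. Both rates hold up to logarithmic factors.

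**Keywords:** Bayesian networks, model averaging, cross entropy, minimax rates, BDe metric, spanning trees

## 1 Introduction

Heckerman, Geiger, and Chickering (1995), whom we call HGC, begin their treatment of Bayesian-network learning with a prediction problem. Given a database $D$, the distribution of the next case $C$ is

$$p(C|D)=\sum_B p(B|D)\,p(C|D,B), \tag{1}$$

where $B$ ranges over network structures. The sum is too large to evaluate, so they keep $l$ of its terms. Their scoring metrics and search methods serve to choose these terms. In their last experiment they vary $l$, and find that accuracy improves by an unexpectedly small amount and levels off near $l=4$.

This leaves a basic question. How accurate can an average of $l$ networks be, if its structures, tables, and weights are all chosen as well as possible?

We answer this question in the minimax sense. Like HGC, we measure accuracy by cross entropy with respect to the generating distribution, averaged over databases. We search among networks with at most $k$ parents per node, and we do not assume that the generating distribution is one of them. Fix $k\ge1$ and the number $r\ge3$ of states. Up to logarithmic factors in $n$ and $m$, the best achievable worst-case excess over the best single network is

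$$\rho(n,m,l)=\frac nm\sqrt{1+\min\{m,\ n/\log l\}}, \tag{2}$$

where $n/\log 1=\infty$. The upper bound also holds for binary variables. Equation 2 gives the following database sizes for reaching excess $\epsilon\le1$, again up to logarithmic factors.

| Number of networks | Cases necessary and sufficient |
|---|---|
| $l=1$ | $n^2/\epsilon^2$ |
| $2\le l\le 2^n$ | $n^{3/2}/(\epsilon\sqrt{\log l})$ |
| $l\ge 2^n$ | $n/\epsilon$ |

The second network is therefore very valuable. After it, polynomially many further networks can save only logarithmic factors.

In Sections 2 and 3, we give background and review earlier work. We prove the upper bound in Section 4 and the lower bound in Section 5. In Section 6, we show that Equation 1 itself can be slower than an average of two networks. In Section 7, we give the polynomial algorithms.

## 2 Background

The domain consists of variables $x_1,\dots,x_n$, each with $r\ge2$ states. A structure $B$ is a directed acyclic graph with parent sets $\Pi_1,\dots,\Pi_n$. Throughout, $k\ge1$, $n\ge k+2$, $m\ge2$, and $\mathcal B$ is a nonempty class of structures with at most $k$ parents per node. Each node thus has at most $n^k$ possible parent sets.

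Logarithms are natural. We write $H$ for entropy and $\mathrm{KL}(p\|q)=\sum p\log(p/q)$ for the quantity that HGC call cross entropy.

An *$l$-average* is a convex combination of at most $l$ networks with structures in $\mathcal B$ and arbitrary tables. A learning procedure, possibly randomized, maps $m$ complete independent cases from $p$ to a distribution $q$. Its *excess* is

$$E\,\mathrm{KL}(p\|q)-\min_{q^*}\mathrm{KL}(p\|q^*),$$

where $q^*$ ranges over single networks with structure in $\mathcal B$. Let $R(\mathcal B,m,l)$ be the infimum, over procedures that return $l$-averages, of the supremum of the excess over all $p$.

We use the BDe metric with a uniform prior network and equivalent sample size $r^{k+1}$. Every Dirichlet exponent at node $x_i$ is then the positive integer $r^{k-|\Pi_i|}$. Let $D_t$ denote the first $t-1$ cases, and let $q_t^B=p(\cdot|D_t,B)$. By Equation 27 of HGC, $q_t^B$ is the network with structure $B$ whose tables are the posterior means. Set

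$$T=m+1,\qquad b=\log(m+r)\ge1 .$$

**Lemma 1** *For $t\le T$, every table entry of $q_t^B$ is at least $e^{-b}$. Also, for every $M$, every sequence of cases, and every network $q^*$ with structure $B$,*

$$\sum_{t=1}^M\log q_t^B(C_t)=\log p(D_{M+1}|B)\ \ge\ \sum_{t=1}^M\log q^*(C_t)-nr^{k+1}\log(M+1).$$

**Proof:** In a row with exponents $\alpha\ge1$, each entry is at least $\alpha/(r\alpha+m)\ge1/(m+r)$. The equality is the chain rule.

Suppose the row has counts $N_1,\dots,N_r$ with sum $N$. Its marginal likelihood is at least $\prod_sN_s!\,/\,[r\alpha(r\alpha+1)\cdots(r\alpha+N-1)]$. Its likelihood under $q^*$ is at most $\prod_sN_s!/N!$, because a multinomial probability is at most one. The ratio of the second bound to the first is $\binom{N+r\alpha-1}{N}\le(M+1)^{r\alpha}$. The numbers $r\alpha$ sum to $r^{k+1}$ over the rows of each node. □

We also need three elementary inequalities. The first is the variational inequality

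$$E_{Q'}f\le \mathrm{KL}(Q'\|Q)+\log E_Qe^f. \tag{3}$$

Suppose $|f|\le d$ and $0<a\le1$. Applying Equation 3 to $af/d$, and using $e^y\le1+y+y^2$ for $|y|\le 1$, gives the second:

$$E_{Q'}f-E_Qf\le\frac da\,\mathrm{KL}(Q'\|Q)+\frac ad\,E_Qf^2. \tag{4}$$

For the third, put $\phi(y)=\log\cosh(y/2)$ and $\omega(y)=\min\{y^2/2,|y|\}$. Then

$$\phi(y)\ge\omega(y)/6. \tag{5}$$

For $|y|\le2$, this follows from $\phi(y)\ge\log(1+y^2/8)\ge y^2/12$. For $|y|>2$, it follows by convexity.

## 3 Selection and Averaging: Previous Work

Several methods choose a set of structures over which to average [Madigan and Raftery, 1994, Friedman and Koller, 2003, Tian et al., 2010]. They aim at structures with high posterior probability.

Sample sizes for selecting one network were studied by Höffgen (1993) and Friedman and Yakhini (1996). Bhattacharyya et al. (2021) show that learning one tree takes about $n^2/\epsilon^2$ cases for an arbitrary distribution, and about $n/\epsilon$ cases when the distribution is itself a tree. The first row of our table is therefore known for $k=1$. Our lower bound starts, as theirs does, from small blocks with nearly tied structures.

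The last row follows from the progressive mixture rule [Yang, 2000, Catoni, 2004], which averages Equation 1 over initial segments of the database. Bhattacharyya et al. (2024) apply online methods of this kind to Bayesian networks, and use spanning-tree sampling to implement them. Our subject is the range between the first and last rows.

It is known in other settings that two candidates can achieve rates that one cannot. Audibert (2007) and Gaïffas and Lecué (2011) show this for regression. Bhaskara et al. (2023) show it for online optimization in which the learner is charged for the better of two choices. Arguments that treat our structures as unrelated candidates pay the range of the log likelihood times $\log|\mathcal B|$, and lead to excess of order $n^2/m$. To our knowledge, the exponent $3/2$, the dependence on $l$, and the matching lower bound are new.

The upper bound builds on several known ideas. Lemma 2 is the generalized mixability argument [Reid et al., 2015]. Entropies of marginals are used as regularizers by Koolen et al. (2010), and entropies at several scales by Asadi and Abbe (2020). Approximating a sum by a few sampled terms is Maurey's method [Pisier, 1981]. The new steps are Lemmas 3 and 4, which compare these entropies with the gain from averaging $l$ networks.

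## 4 Prediction with $l$ Networks

### 4.1 The Procedure

We draw the structures at random from a distribution $Q$ on $\mathcal B$, which balances score against entropy.

The entropy of the whole structure may be of order $nk\log n$, and the log probabilities that two structures assign to a case may differ by $nb$. We want to avoid paying the product of these quantities. The reason we can is that a large difference in log probability is already visible from a few randomly chosen nodes, and the parent sets of a few nodes have little entropy.

A *$j$-sketch* of $B$ consists of independent uniform indices $i_1,\dots,i_j\in\{1,\dots,n\}$ together with the parent sets $\Pi_{i_1},\dots,\Pi_{i_j}$. Let $H_j(Q)$ be the entropy of these parent sets given the indices, when $B$ has distribution $Q$. Let $\mathrm{KL}_j(Q'\|Q)$ be the divergence between the distributions of a $j$-sketch under $Q'$ and under $Q$. Then

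$$0\le H_j(Q)\le jk\log n,\qquad 0\le H(Q)\le nk\log n .$$

Given $w_0>0$ and finitely many weights $w_j\ge0$, define a concave function and its associated divergence:

$$\Gamma=w_0H+\sum_jw_jH_j,\qquad \Psi=w_0\mathrm{KL}+\sum_jw_j\mathrm{KL}_j .$$

The procedure determined by $\Gamma$ has three steps.

1. Draw $t$ uniformly from $\{1,\dots,T\}$.
2. Let $Q_t$ maximize $F_t(Q)=E_Q\log p(D_t|B)+\Gamma(Q)$.
3. Draw $B_1,\dots,B_l$ independently from $Q_t$, and return $\frac1l\sum_jq_t^{B_j}$.

Call a function $X$ on $\mathcal B$ *additive* if $X(B)=\sum_iz_i(\Pi_i)$ with each $z_i$ taking values in $[-b,0]$. For the analysis, adjoin one more independent case $C_T$. By Lemma 1, $X_t(B)=\log q_t^B(C_t)$ is additive for each $t\le T$. Define

$$A_l(Q,X)=E\log\Big(\frac1l\sum_{j=1}^le^{X(B_j)}\Big),$$

where the $B_j$ are drawn independently from $Q$.

**Lemma 2** *Suppose that, for every sequence of cases, every $t\le T$, and every $Q'$,*

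$$E_{Q'}X_t\le A_l(Q_t,X_t)+\Psi(Q'\|Q_t)+\varepsilon .$$

*Then, for every $p$, the procedure has excess at most $[nr^{k+1}\log(m+2)+\max\Gamma]/T+\varepsilon$.*

**Proof:** The entropy $H$ has infinite inward slope at the boundary of the simplex, and the other terms of $F_t$ are concave. Hence $Q_t$ is positive, and is a stationary point of $F_t$.

The amount by which $\Gamma(Q')$ falls below the tangent plane of $\Gamma$ at $Q$ is $\Psi(Q'\|Q)$. Thus $F_t(Q')=F_t(Q_t)-\Psi(Q'\|Q_t)$ for all $Q'$. Since $F_{t+1}(Q')=F_t(Q')+E_{Q'}X_t$, the hypothesis gives

$$\max F_{t+1}-\max F_t\le A_l(Q_t,X_t)+\varepsilon .$$

Sum over $t$, and use $\max F_1=\max\Gamma$ and $\Gamma\ge0$. For every $B$, we obtain

$$\sum_{t=1}^T X_t(B)\le\sum_{t=1}^T A_l(Q_t,X_t)+\max\Gamma+T\varepsilon. \tag{6}$$

Apply Lemma 1 with the best network $q^*$, take expectations, and divide by $T$. Because $C_t$ is independent of $D_t$, the average of $E\,A_l(Q_t,X_t)$ over $t$ is the expected log probability that the output assigns to a new case. The bound follows. □

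We now choose the weights. For $0<\delta\le1/3$, let

$$d_0=80\,b\sqrt{n\log(1/\delta)},\qquad \mathcal D=\{2^sd_0:\ s=0,1,\dots,\ 2^sd_0<nb\},\qquad j(d)=\lceil nd_0^2/d^2\rceil .$$

Put $\Gamma_\delta=d_0H+\sum_{d\in\mathcal D}d\,H_{j(d)}$, and let $\Psi_\delta$ be its divergence. Since $\sum_{\mathcal D}d\le2nb$ and $\sum_{\mathcal D}1/d\le2/d_0$, we have $\sum_{\mathcal D}d\,j(d)\le3nd_0$. Therefore

$$\max\Gamma_\delta\le4nd_0\,k\log n. \tag{7}$$

Given an additive $X$, let $\hat X_d$ be $n$ times the mean of the terms $z_i(\Pi_i)$ in a $j(d)$-sketch. For each fixed $B$, Hoeffding's inequality gives

$$\Pr\big(|\hat X_d-X(B)|>d/80\big)\le2\exp\Big(-\frac{2j(d)d^2}{(80nb)^2}\Big)\le2\delta^2\le\delta. \tag{8}$$

### 4.2 Two Networks

For two networks, the gain from averaging has an exact form:

$$A_2(Q,X)=E_QX+E\,\phi\big(X(B_1)-X(B_2)\big). \tag{9}$$

**Lemma 3** *For every additive $X$, every positive $Q$, and every $Q'$,*

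$$E_{Q'}X\le A_2(Q,X)+80\,\Psi_\delta(Q'\|Q)+10nb\delta .$$

**Proof:** Let $u$ be a median of $X$ under $Q$. Put $Y=X-u$ and $a=1/80$.

We first bound the gain. Let $Y_1,Y_2$ be independent copies of $Y$. Because $\phi$ is even and convex with $\phi(0)=0$, we have $\phi(Y_1-Y_2)\ge\phi(Y_1)+\phi(Y_2)$ whenever $Y_1Y_2\le0$. Given either copy, this event has probability at least $1/2$. By Equations 5 and 9,

$$A_2(Q,X)-E_QX\ge E_Q\phi(Y)\ge E_Q\omega(Y)/6. \tag{10}$$

Next we split $Y$ by scale. Let $c_d(y)$ be the point of $[-d,d]$ nearest to $y$, and let $\psi_d=c_{2d}-c_d$. Since $|Y|\le nb$,

$$Y=c_{d_0}(Y)+\sum_{d\in\mathcal D}\psi_d(Y).$$

We have $c_{d_0}(y)^2/d_0\le\omega(y)$, so Equation 4 gives

$$E_{Q'}c_{d_0}(Y)-E_Qc_{d_0}(Y)\le\frac{d_0}a\mathrm{KL}(Q'\|Q)+aE_Q\omega(Y). \tag{11}$$

For $d\in\mathcal D$, let $f=\psi_d(\hat X_d-u+ad)$. This is a function of a $j(d)$-sketch, and $|f|\le d$. Call the sketch *good* if $|\hat X_d-X|\le ad$. In that case, the argument of $\psi_d$ in $f$ lies in $[Y,Y+2ad]$. The function $\psi_d$ is nondecreasing, 1-Lipschitz, and zero on $[-d,d]$. Hence a good sketch satisfies

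$$\psi_d(Y)\le f,\qquad f+\frac adf^2\le\psi_d(Y)+3ad\,\mathbf 1\{|Y|>d/2\}.$$

For any sketch, these inequalities fail by at most $2d$ and $3d$, respectively. By Equation 8, a sketch is good with probability at least $1-\delta$ under both $Q$ and $Q'$. Applying Equation 4 to the two distributions of the sketch, we get

$$E_{Q'}\psi_d(Y)-E_Q\psi_d(Y)\le\frac da\mathrm{KL}_{j(d)}(Q'\|Q)+3ad\,Q(|Y|>d/2)+5d\delta. \tag{12}$$

The scales are geometric and $d_0\ge4$, so

$$\sum_{d\in\mathcal D}d\,\mathbf 1\{|Y|>d/2\}\le4|Y|\,\mathbf 1\{|Y|>d_0/2\}\le4\omega(Y).$$

Adding Equation 11 to Equations 12 yields

$$E_{Q'}X-E_QX\le80\,\Psi_\delta(Q'\|Q)+13aE_Q\omega(Y)+10nb\delta .$$

Since $13a<1/6$, Equation 10 completes the proof. □

### 4.3 Many Networks

A large sample of structures represents all of $Q$ except a part of very small probability. Moving weight onto that part costs divergence in proportion to $\log l$. We can therefore divide the weights by this amount.

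**Lemma 4** *Let $l\ge3^6$, $\delta=l^{-1/3}$, and $\gamma=(\log l)/6$. For every additive $X$, every positive $Q$, and every $Q'$,*

$$E_{Q'}X\le A_l(Q,X)+\mathrm{KL}(Q'\|Q)+\Psi_\delta(Q'\|Q)/\gamma+12nb\sqrt\delta .$$

**Proof:** Note that $\gamma\ge1$ and $\sqrt\delta=e^{-\gamma}\le1/3$. Choose a value $u$ of $X$ with $Q(X>u)\le\delta\le Q(X\ge u)$, and put $Y=X-u$. We treat the negative and positive parts of $Y$ separately.

Let $W=e^{\min\{Y,0\}}$ and $\mu=E_QW$. Then $e^{-nb}\le W\le1$, $\mu\ge\delta$, and $\mathrm{Var}\,W\le\mu$. Let $\bar W$ be the mean of $l$ independent copies of $W$. By Chebyshev's inequality,

$$\Pr\big(\bar W<(1-\sqrt\delta)\mu\big)\le\frac1{l\delta\mu}\le\delta .$$

Consequently, $A_l(Q,X)-u\ge E\log\bar W\ge\log\mu-2\sqrt\delta-nb\delta$. Equation 3 now gives

$$E_{Q'}\min\{Y,0\}\le A_l(Q,X)-u+\mathrm{KL}(Q'\|Q)+3nb\sqrt\delta. \tag{13}$$

For the positive part, we have

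$$\max\{Y,0\}\le\min\{d_0,nb\}\,\mathbf 1\{Y>0\}+\sum_{d\in\mathcal D}d\,\mathbf 1\{Y>d\}. \tag{14}$$

Let $S$ be the event $\hat X_d-u>d/2$. By Equation 8, $Q(S)\le2\delta$ and $Q'(Y>d)\le Q'(S)+\delta$. Apply Equation 3 to the function $\gamma\mathbf 1_S$ of the sketch. Since $\log E_Qe^{\gamma\mathbf 1_S}\le2\sqrt\delta$, we obtain

$$Q'(Y>d)\le\mathrm{KL}_{j(d)}(Q'\|Q)/\gamma+3\sqrt\delta .$$

The same argument without a sketch gives $Q'(Y>0)\le\mathrm{KL}(Q'\|Q)/\gamma+3\sqrt\delta$. The coefficients in Equation 14 sum to at most $3nb$. Hence

$$E_{Q'}\max\{Y,0\}\le\Psi_\delta(Q'\|Q)/\gamma+9nb\sqrt\delta .$$

Adding Equation 13 proves the lemma. □

### 4.4 The Upper Bound

**Theorem 5** *There is an absolute constant $c$ such that, for all $r\ge2$, all $l\ge1$, and every class $\mathcal B$ with at most $k$ parents per node,*

$$R(\mathcal B,m,l)\le\frac{nr^{k+1}\log(m+2)}m+c\,k\log n\,\log^2(m+r)\;\rho(n,m,l).$$

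**Proof:** We apply Lemma 2 in three ways, and bound $\max\Gamma+T\varepsilon$ each time.

*One network.* Let $\kappa_i$ be the divergence between the distributions of $\Pi_i$ under $Q'$ and $Q$. By Pinsker's inequality,

$$E_{Q'}X-E_QX\le\sum_ib\sqrt{\kappa_i/2}\le nb\sqrt T\,\mathrm{KL}_1(Q'\|Q)+\frac{nb}{8\sqrt T}.$$

The choice $\Gamma=H+nb\sqrt T\,H_1$ thus gives $O(nbk\log n\cdot\sqrt T)$.

*Two networks.* Take $\delta=1/T$ and $\Gamma=80\,\Gamma_\delta$. Lemma 3 and Equation 7 give $O(nbk\log n\cdot\sqrt{n\log T})$.

*At least $T^6$ networks.* Take $\delta$ and $\gamma$ as in Lemma 4, and $\Gamma=H+\Gamma_\delta/\gamma$. Since $\sqrt\delta\le1/T$, Lemma 4 and Equation 7 give $O\big(nbk\log n\cdot(1+\sqrt{n/\log l})\big)$.

If $m\le n/\log l$, use the first procedure. Otherwise, use the third if $l\ge T^6$, and the second if $2\le l<T^6$. In the last case, $\sqrt{\log T}\le\sqrt6\,\log T/\sqrt{\log l}$. □

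## 5 A Matching Lower Bound

### 5.1 A Simple Example

We first describe the construction informally. Take three dependent variables and $k=1$. A tree must omit one of the three edges. If the two best trees differ in cross entropy by $\tau\approx1/\sqrt m$, a learner will often choose the wrong one. An average of the two trees more than repairs this loss.

Now take $h$ independent copies of the example. Each network makes a wrong choice in a constant fraction of the copies, at a total cost of order $h\tau$. We shall show that an average of $l$ networks recovers only $O(\sqrt{h\log l})$. Thus averaging fails when $m$ is small compared with $h/\log l$. To extend the failure to large databases, we arrange that only a small fraction of the cases are informative.

For general $k$, a *block* consists of $k+2$ variables with values $\pm1$. We consider block distributions proportional to $\exp(\sum_{u<v}\theta_{uv}x_ux_v)$. Let $I_{uv}$ be the mutual information of $x_u$ and $x_v$ given the rest of the block. For $s\in\{1,2\}$, let $P^s$ have $\theta_{s,k+2}=\beta-\tau$ and all other coefficients equal to $\beta$. By symmetry, $I^*=I_{s,k+2}(P^s)$ does not depend on $s$.

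**Lemma 6** *There is a $\beta\in(0,1/2]$, depending only on $k$, such that the following hold for $0<\tau\le\beta$.*

1. *$I_{uv}(P^s)\ge I^*+\beta\tau/4$ whenever $\{u,v\}\ne\{s,k+2\}$.*
2. *$\mathrm{KL}(P^1\|P^2)\le2\tau^2$.*

**Proof:** Given the other variables, $(x_u,x_v)$ has a distribution proportional to $\exp(\theta_{uv}x_ux_v+f_ux_u+f_vx_v)$, with $f_u$ and $f_v$ linear in $\theta$. Its mutual information is analytic, nonnegative, and zero when $\theta_{uv}=0$. When $f_u=f_v=0$, it equals $\theta_{uv}^2/2+O(\theta_{uv}^4)$. It follows that $I_{uv}=\theta_{uv}^2/2+R_{uv}(\theta)$, where $R_{uv}$ is analytic and $|\nabla R_{uv}|=O(|\theta|^2)$.

When all coefficients equal $\beta$, all the $I_{uv}$ are equal. Lowering $\theta_{s,k+2}$ by $\tau$ lowers the corresponding quadratic term by at least $\beta\tau/2$, and changes each remainder by $O(\beta^2\tau)$. The first claim follows for small $\beta$.

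The two normalizing constants are equal, so $|\log(P^1/P^2)|\le2\tau$. Hoeffding's lemma then gives $0=\log E_{P^1}(P^2/P^1)\le-\mathrm{KL}(P^1\|P^2)+2\tau^2$. □

### 5.2 The Gain from Averaging

Divide the domain into $h=\lfloor n/(k+2)\rfloor$ blocks. For $\sigma\in\{1,2\}^h$, let $P_\sigma$ make the blocks independent, with block $V$ having distribution $P_V=P^{\sigma_V}$. Any remaining variables equal $+1$.

Consider a structure $B$ with at most $k$ parents per node, and fix a topological ordering of it. The last node of block $V$ has $k+1$ predecessors in the block, so one of them is not its parent. Fix such a pair of nodes. We say that $B$ *errs* on $V$ if this pair is not $\{\sigma_V,k+2\}$. Let $e(B,\sigma)$ be the number of blocks on which $B$ errs.

The next lemma allows arbitrary tables and arbitrary arcs between blocks.

**Lemma 7** *There is a constant $c_1$, depending only on $k$, with the following property. If $q$ is a weighted average of networks with structures $B_1,\dots,B_l$, each having at most $k$ parents per node, then*

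$$\mathrm{KL}(P_\sigma\|q)\ge hI^*+\frac{\beta\tau}4\min_je(B_j,\sigma)-c_1\sqrt{h\log l}.$$

**Proof:** Implied constants depend only on $k$. We first show that, for any network $q'$ with such a structure $B$ and any distribution $\nu$ on the support of $P_\sigma$,

$$\mathrm{KL}(\nu\|q')\ge hI^*+\frac{\beta\tau}4e(B,\sigma)-O\Big(\sqrt{h\,\mathrm{KL}(\nu\|P_\sigma)}\Big). \tag{15}$$

The constant variables play no part, and we ignore them. Let $Y_V$ denote the values of all other blocks that contain a parent of a node of $V$. Put

$$\kappa_V=E_\nu\,\mathrm{KL}\big(\nu(x_V|Y_V)\,\|\,P_V\big).$$

Join two blocks if an arc runs between them. Each block receives at most $k(k+2)$ arcs. Every subgraph of this graph therefore has a vertex of degree at most $2k(k+2)$, and the graph has a proper coloring with $2k(k+2)+1$ colors.

Fix a color, and let $Y$ denote the values of the blocks of all other colors. Because $P_\sigma$ is a product, the chain rule gives

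$$\mathrm{KL}(\nu\|P_\sigma)\ge\sum_{V\text{ of this color}}E_\nu\,\mathrm{KL}\big(\nu(x_V|Y)\,\|\,P_V\big)\ge\sum_{V\text{ of this color}}\kappa_V .$$

The last step uses convexity and the fact that $Y_V$ is a function of $Y$. Summing over colors and applying the Cauchy–Schwarz inequality, we get

$$\sum_V\sqrt{\kappa_V}=O\Big(\sqrt{h\,\mathrm{KL}(\nu\|P_\sigma)}\Big). \tag{16}$$

The probabilities in $P_V$ are bounded below by a constant. Hence any entropy or conditional entropy of a block distribution $\mu$ differs from its value at $P_V$ by $O(\|\mu-P_V\|_1)$. For $x_i\in V$, the inequalities of Pinsker and Jensen now give

$$H_\nu(x_i|\Pi_i)\ge H_\nu(x_i|\Pi_i\cap V,Y_V)\ge H_{P_V}(x_i|\Pi_i\cap V)-O(\sqrt{\kappa_V}).$$

In the same way, $H(\nu)\le\sum_VH_\nu(x_V)\le\sum_V[H(P_V)+O(\sqrt{\kappa_V})]$. Therefore

$$\mathrm{KL}(\nu\|q')\ge\sum_iH_\nu(x_i|\Pi_i)-H(\nu)\ge\sum_V\Big[\sum_{x_i\in V}H_{P_V}(x_i|\Pi_i\cap V)-H(P_V)\Big]-O\Big(\sum_V\sqrt{\kappa_V}\Big).$$

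By the chain rule, each bracket is a sum of conditional mutual informations, one for each node. The term for the last node is at least $I_{uv}(P_V)$, where $\{u,v\}$ is the pair fixed above. Lemma 6 and Equation 16 yield Equation 15.

Now write $q=\sum_jw_jq_j$. We may assume that $\mathrm{KL}(P_\sigma\|q)$ is finite. Draw a case $C$ from $P_\sigma$, and then draw an index $J$ with probabilities $w_jq_j(C)/q(C)$. Let $\nu_j$ be the distribution of $C$ given $J=j$. The divergence of the joint distribution of $(J,C)$ from $w_jq_j(\cdot)$ equals $\mathrm{KL}(P_\sigma\|q)$. By the chain rule,

$$\mathrm{KL}(P_\sigma\|q)\ge E\,\mathrm{KL}(\nu_J\|q_J).$$

Also, $E\,\mathrm{KL}(\nu_J\|P_\sigma)$ is the mutual information of $J$ and $C$, which is at most $\log l$. Apply Equation 15 for each value of $J$, and use Jensen's inequality. □

### 5.3 The Lower Bound

**Theorem 8** *Let $r\ge3$. Let $\mathcal B$ be a class with at most $k$ parents per node that contains every such structure consistent with some fixed variable ordering. There is a $c_k>0$, depending only on $k$, such that for all $l\ge1$,*

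$$R(\mathcal B,m,l)\ge c_k\,\rho(n,m,l).$$

**Proof:** We begin with a standard bound that holds for every predictor. Let the variables be independent and supported on two states, with independent uniform priors on their parameters. The Bayes-optimal predictor is the product of the posterior means. The expected posterior variance of each parameter is $1/(6(m+2))$. Pinsker's inequality thus gives

$$R(\mathcal B,m,l)\ge\frac n{3(m+2)}. \tag{17}$$

For the main bound, name three of the states $0$, $-1$, and $+1$, and form the blocks consecutively in the fixed ordering. Let $\beta/\sqrt m\le\tau\le\beta$, and put $\pi=\beta^2/(m\tau^2)\le1$. Under $p_\sigma$, a case is *active* with probability $\pi$, and is then drawn from $P_\sigma$. Otherwise, every variable equals $0$. We draw $\sigma$ uniformly.

*The best single network.* In each block $V$, connect the first $k+1$ nodes completely. Give the last node all of them as parents except node $\sigma_V$. Make $x_1$ the parent of every other node that still has no parent. This structure belongs to $\mathcal B$. Any one parent reveals whether the case is active. With tables taken from $p_\sigma$, the cross entropy is therefore $\pi hI^*$.

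*Reduction to active cases.* Let $q=\sum_jw_jq_j$ be any $l$-average with finite cross entropy. Choose a root of each network $q_j$, and let $a_j$ be the probability that this root is nonzero. Conditioning on that event changes only the table of the root. It thus gives a network $\tilde q_j$ with the same structure.

Put $a=\sum_jw_ja_j$ and $\tilde q=\sum_j(w_ja_j/a)\tilde q_j$, omitting terms with $a_j=0$. Then $q=a\tilde q$ on active cases, and $q(0,\dots,0)\le1-a$. Consequently,

$$\mathrm{KL}(p_\sigma\|q)\ge(1-\pi)\log\frac{1-\pi}{1-a}+\pi\log\frac\pi a+\pi\,\mathrm{KL}(P_\sigma\|\tilde q)\ge\pi\,\mathrm{KL}(P_\sigma\|\tilde q).$$

By Lemma 7, the excess averaged over $\sigma$ is at least

$$\pi\Big[\frac{\beta\tau}4\,E\min_je(B_j,\sigma)-c_1\sqrt{h\log l}\Big]. \tag{18}$$

*Counting errors.* Given the database, the $\sigma_V$ are independent, and the posterior of $\sigma_V$ depends only on the columns of block $V$. By Lemma 6, the two possible distributions of these columns have divergence at most $2m\pi\tau^2=2\beta^2$. Their total variation distance is thus at most $1/2$. Hence

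$$E\max_s\Pr(\sigma_V=s|D)\le3/4 .$$

Condition on $D$ and on the learner's random choices. For each $j$, the number $h-e(B_j,\sigma)$ is a sum of $h$ independent indicators. Its mean is at most $\sum_V\max_s\Pr(\sigma_V=s|D)$. By Hoeffding's lemma, the expected maximum of $l$ such sums exceeds this bound by at most $\sqrt{h\log l/2}$. Therefore

$$E\min_je(B_j,\sigma)\ge h/4-\sqrt{h\log l/2}.$$

With $c_2=c_1+1$, Expression 18 is at least $\pi[\beta\tau h/16-c_2\sqrt{h\log l}]$.

*The choice of $\tau$.* Set

$$\tau=\max\Big\{\frac\beta{\sqrt m},\ \frac{32c_2}\beta\sqrt{\frac{\log l}h}\Big\}.$$

If $\tau\le\beta$, the average excess is at least $\pi\beta\tau h/32=\beta^3h/(32m\tau)$. This is at least a constant times $(n/m)\sqrt{\min\{m,n/\log l\}}$, which together with Equation 17 proves the theorem. If $\tau>\beta$, then $n/\log l$ is bounded by a constant depending on $k$, and Equation 17 suffices. □

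Theorems 5 and 8 establish Equation 2, both for the class of all structures with at most $k$ parents and for the class consistent with a given ordering. In particular, under the conditions of Theorem 8, a procedure with worst-case excess at most $Fn/m$ at some $m\ge(F/c_k)^2$ must be allowed at least $\exp(c_k^2n/F^2)$ networks.

## 6 The Exact Bayesian Average

Our procedure flattens the posterior and uses a random initial segment of the database. One may ask whether Equation 1 would do as well if we could evaluate it. In the worst case, it would not. Lecué and Mendelson (2013) found a related failure of exponential weights in regression. Our proof uses the observation of HGC that a marginal likelihood is a product of one-step predictions.

**Theorem 9** *Let $n=3$ and $k=1$. Evaluate Equation 1 over all structures with at most one parent per node, using the BDe metric of Section 2 and any positive structure prior. There is a $c>0$ such that, for infinitely many $m$, some distribution gives this predictor excess at least $c/\sqrt m$.*

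**Proof:** Let $P_\tau$ be the block distribution $P^1$ of Section 5.1, and let $v=dP_\tau/d\tau$ at $\tau=0$. For a distribution $\mu$ on $\{\pm1\}^3$, put

$$L(\mu)=\min_B\sum_iH_\mu(x_i|\Pi_i).$$

At $P_0$, the minimum is attained exactly by the three spanning trees, up to orientation. The directional derivative of $L$ there is thus the minimum of three linear forms $\lambda_1,\lambda_2,\lambda_3$. By Lemma 6, we may number them so that $(\lambda_1-\lambda_j)(v)\le-\beta/4$ for $j=2,3$.

Let $e_m$ be the excess after $m$ cases from $P_\tau$, and let $\hat\mu_M$ be the empirical distribution of $M$ cases. A marginal likelihood is at most the maximized likelihood. Together with Lemma 1, this shows that the log marginal probability of the $M$ cases is $-ML(\hat\mu_M)+O(\log M)$, uniformly in the data. By the chain rule,

$$\sum_{m<M}e_m=M\,[E\,L(\hat\mu_M)-L(P_\tau)]+O(\log M).$$

Fix an integer $s\ge1$, take $\tau=M^{-1/2}$, and use this identity with $sM$ cases. By the central limit theorem, $\sqrt M(\hat\mu_{sM}-P_0)$ converges in distribution to $v+Z/\sqrt s$. Here $Z$ is a centered Gaussian vector, nondegenerate on the space of vectors with zero sum. Second moments are bounded, and $|L(\mu)-L(P_0)|=O(\|\mu-P_0\|)$, so expectations converge as well. Thus

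$$\frac1{\sqrt M}\sum_{m<sM}e_m\ \longrightarrow\ g(s)=-s\,E\max_{1\le j\le3}(\lambda_1-\lambda_j)(v+Z/\sqrt s).$$

The maximum is nonnegative, and is positive with positive probability. Hence $g(1)<0$. Gaussian tail bounds show that $g(s)\to0$ as $s\to\infty$. Choose $s$ with $g(s)>g(1)$. For all large $M$, the sum of $e_m$ over $M\le m<sM$ is at least a positive constant times $\sqrt M$. One of its terms is therefore at least $c/\sqrt m$. □

## 7 Polynomial Algorithms for Two Special Cases

When $\Gamma=H/\eta$, the distribution $Q_t$ is proportional to $p(D_t|B)^\eta$. In two cases this simple choice is enough.

Let $\Delta=X(B_1)-X(B_2)$, with $B_1$ and $B_2$ drawn independently from $Q$. By Equation 3, Jensen's inequality, and the symmetry of $\Delta$,

$$E_{Q'}X-\frac1\eta\mathrm{KL}(Q'\|Q)\le E_QX+E\,\frac{\cosh(\eta\Delta)-1}\eta. \tag{19}$$

If $d\ge2$, $\eta=1/(6d)$, and $|\Delta|\le d$, then

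$$\frac{\cosh(\eta\Delta)-1}\eta\le\eta\Delta^2\le\frac{\omega(\Delta)}6\le\phi(\Delta). \tag{20}$$

By Equation 9, only the event $|\Delta|>d$ remains to be controlled.

### 7.1 Trees

Every network with $k=1$ can be represented on a spanning tree rooted at $x_1$. As HGC observe, likelihood equivalence makes the log BDe likelihood of a tree a constant plus a sum of undirected edge weights. Thus $Q_t$ gives a tree probability proportional to a product $\prod_e\lambda_e$ over its edges.

By the matrix-tree theorem, the normalizing constant $Z(\lambda)$ is the determinant of a positive definite matrix that is linear in $\lambda$ [Meilă and Jaakkola, 2006]. We can therefore draw a tree edge by edge, using deletion and contraction.

**Theorem 10** *Let $k=1$ and $\eta=1/(12b\sqrt n\log T)$. Draw $t$ uniformly from $\{1,\dots,T\}$. Draw two spanning trees independently with probabilities proportional to $p(D_t|B)^\eta$, and average their predictive networks with equal weights. This procedure uses polynomially many real arithmetic operations. For every $p$, its excess over the best network with at most one parent per node is*

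$$O\Big(\frac{nr^2\log m+n^{3/2}\log n\,\log^2(m+r)}m\Big).$$

**Proof:** Up to a term that does not depend on $B$, we have $X_t(B)=\sum_{e\in B}g_e$. Each $g_e$ is the log of a conditional table entry minus the log of a marginal table entry, so $|g_e|\le b$.

The function $\log Z$ is concave in $\lambda$, because the log determinant is concave on positive definite matrices. Its tangent inequality gives, for $|\theta|\le1/b$,

$$\log E_{Q_t}\exp\Big(\theta\sum_{e\in B}g_e\Big)\le\sum_eQ_t(e\in B)(e^{\theta g_e}-1)\le\theta\,E_{Q_t}\sum_{e\in B}g_e+n\theta^2b^2 .$$

Put $s=b\sqrt n$ and take $\theta=\pm1/s$. It follows that $Ee^{|\Delta|/s}\le2e^2<15$.

Let $d=2s\log T$, so that $\eta=1/(6d)\le1/(2s)$. When $|\Delta|>d$,

$$\frac{\cosh(\eta\Delta)-1}\eta\le6d\,e^{|\Delta|/(2s)}\le\frac{6d}T\,e^{|\Delta|/s}.$$

By Equations 9, 19, and 20, the hypothesis of Lemma 2 holds with $\varepsilon=90d/T$. Finally, $\max\Gamma\le6dn\log n$. □

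### 7.2 A Given Ordering

When an ordering is given, we can average at each node separately. The result is a single network with more parents.

**Theorem 11** *Let $\mathcal B$ consist of the structures with at most $k$ parents per node that are consistent with a given ordering. There is a procedure, polynomial for fixed $k$, that returns one network with at most $2k$ parents per node. For every $p$, its excess over the best network in $\mathcal B$ is at most*

$$\frac nm\big[r^{k+1}\log(m+2)+12bk\log n\big].$$

**Proof:** Draw $t$ as before. For each node, draw two admissible parent sets independently, with probabilities proportional to their local BDe likelihoods on $D_t$ raised to the power $\eta=1/(12b)$. Give the node the average of the two predictive tables.

For a single node, $|\Delta|\le b$, so Equation 20 holds with $d=2b$. The derivation of Equation 6 thus applies to each node, with $\varepsilon=0$ and $\max\Gamma\le12bk\log n$. Sum over the nodes, and finish as in Lemma 2. □

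For this class, Theorems 8 and 11 show that doubling the number of parents achieves what otherwise takes exponentially many networks, apart from logarithmic factors in the exponent.

## 8 Summary

We have determined, up to logarithmic factors, how the minimax excess cross entropy depends on the number of Bayesian networks that are averaged. For fixed $k$ and $r\ge3$, and $m\ge n$, it is $n/\sqrt m$ for one network and $n^{3/2}/m$ for two. It then falls as $1/\sqrt{\log l}$ until it reaches $n/m$. For trees, two draws from a flattened BDe posterior attain the two-network rate in polynomial time. The exact Bayesian average does not attain that rate, even for three variables.

These results have several limitations. They concern expected cross entropy, and give no high-probability guarantee. The upper and lower bounds differ by logarithmic factors, so they do not separate one small value of $l\ge2$ from another. The lower bound uses a third state. For $k\ge2$, the procedure of Section 4 is not efficient. Finally, the hard distributions lie outside the class being searched, whereas the databases of HGC were generated by a network. When the generating distribution is known to have at most $k\ge2$ parents per node in an unknown ordering, we have not determined whether one network can attain the rate $n/m$.

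## References

[Asadi and Abbe, 2020] Asadi, A. and Abbe, E. (2020). Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *Journal of Machine Learning Research*, 21.

[Audibert, 2007] Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems 20*.

[Bhaskara et al., 2023] Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., and Munagala, K. (2023). Online learning and bandits with queried hints. In *Proceedings of ITCS*.

[Bhattacharyya et al., 2021] Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. In *Proceedings of STOC*.

[Bhattacharyya et al., 2024] Bhattacharyya, A., Gayen, S., John, P. G., Sen, S., and Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv preprint.

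[Catoni, 2004] Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

[Friedman and Koller, 2003] Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Machine Learning*, 50:95–125.

[Friedman and Yakhini, 1996] Friedman, N. and Yakhini, Z. (1996). On the sample complexity of learning Bayesian networks. In *Proceedings of UAI*.

[Gaïffas and Lecué, 2011] Gaïffas, S. and Lecué, G. (2011). Hyper-sparse optimal aggregation. *Journal of Machine Learning Research*, 12:1813–1833.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243. Equation numbers refer to Technical Report MSR-TR-94-09.

[Höffgen, 1993] Höffgen, K. (1993). Learning and robust learning of product distributions. In *Proceedings of COLT*.

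[Koolen et al., 2010] Koolen, W., Warmuth, M., and Kivinen, J. (2010). Hedging structured concepts. In *Proceedings of COLT*.

[Lecué and Mendelson, 2013] Lecué, G. and Mendelson, S. (2013). On the optimality of the aggregate with exponential weights for low temperatures. *Bernoulli*, 19:646–675.

[Madigan and Raftery, 1994] Madigan, D. and Raftery, A. (1994). Model selection and accounting for model uncertainty in graphical models using Occam's window. *Journal of the American Statistical Association*, 89:1535–1546.

[Meilă and Jaakkola, 2006] Meilă, M. and Jaakkola, T. (2006). Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16:77–92.

[Pisier, 1981] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

[Reid et al., 2015] Reid, M., Frongillo, R., Williamson, R., and Mehta, N. (2015). Generalized mixability via entropic duality. In *Proceedings of COLT*.

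[Tian et al., 2010] Tian, J., He, R., and Ram, L. (2010). Bayesian model averaging using the k-best Bayesian network structures. In *Proceedings of UAI*. arXiv:1203.3520.

[Yang, 2000] Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics*, 28:75–87.
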